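# Sharp Adaptive Estimation for the Functional Cox Model

Claude

*Autonomous unpublished manuscript*

**Abstract.** Qu, Wang and Wang (2016) found the minimax rate for the coefficient function of the functional Cox model. We determine the minimax risk itself, up to a factor $1+o(1)$, and attain it with a data-driven estimator. The risk is given by a variational formula in which the radius of the parameter ball is shared between two effects: changing which subjects are seen to fail, and hiding signal at high frequencies. The censoring may be any conditionally independent scheme, follow-up may be unlimited, and the covariates may be unbounded if they have all exponential moments. No single exponential moment suffices, even for the rate. The same procedure estimates the scalar coefficients efficiently whenever a least favorable direction exists.

## 1. Introduction

In the regression model of Cox (1972), covariates act on a lifetime by multiplying an unknown baseline hazard. The functional version (Chen et al., 2011) allows a whole curve to be one of the covariates. With $W=(Z,X)$, $Z\in\mathbb R^p$ and $X\in L_2[0,1]$, the failure time $T^u$ and the censoring time $T^c\in[0,\infty]$ satisfy
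$$
P(T^u>t\mid W,T^c)=\exp\{-H(t)e^{\eta_\alpha(W)}\},\qquad \eta_\alpha(W)=\theta'Z+\int_0^1X(s)\beta(s)\,ds. \tag{1.1}
$$
The cumulative baseline hazard $H$ is continuous, with $H(0)=0$ and $H(\infty)=\infty$. The target is $\alpha=(\theta,\beta)$, where $\beta$ lies in the reproducing kernel Hilbert space $\mathcal H$ of a continuous kernel $K$. The data are $n$ independent copies of $(T,\Delta,W)$, with $T=T^u\wedge T^c$ and $\Delta=1\{T^u\le T^c\}$.

Qu, Wang and Wang (2016), hereafter QWW, measure the error in $\beta$ by
$$
\|g\|_{C_\Delta}^2=\iint g(s)C_\Delta(s,t)g(t)\,ds\,dt,\qquad C_\Delta(s,t)=P(\Delta=1)\operatorname{Cov}\{X(s),X(t)\mid\Delta=1\}.
$$
We have built their centering convention into this definition. When the eigenvalues of $K^{1/2}C_\Delta K^{1/2}$ satisfy $s_k\asymp k^{-2r}$, they show that the optimal rate for the squared error is $n^{-2r/(2r+1)}$. It is reached in probability by penalized partial likelihood, with a penalty that depends on $r$. They assume bounded covariates, a finite study period, positivity conditions on the censoring, and an event density bounded above and below.

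Kong et al. (2018) analyze the model through principal components, and Hao et al. (2021) obtain a joint Bahadur representation and tests. The strongest risk bounds we know are those of Underwood et al. (2025) for kernel Cox regression. These are nonasymptotic, allow general spectra and cover cross-validation. They match a lower bound up to unspecified constants, and they require a bounded kernel and a uniformly positive probability of remaining at risk to the end of the study.

Exact constants go back to Pinsker (1980). They are known for general regression likelihoods (Efromovich, 1996), functional linear regression (Meister, 2011) and unstructured conditional hazards (Efromovich, 2024). None of these results covers (1.1).

This paper finds the exact asymptotic minimax risk in (1.1). There are three obstacles.

1. The information operator differs from the operator defining the loss, and the two need not commute. We show that their difference has relative trace $n^{o(1)}$ under every censoring scheme, using only the fact that risk sets shrink over time.
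2. Shrinking enough to reach the constant need not keep the fitted log relative risks uniformly close to the true ones. We therefore undersmooth first and shrink afterwards.
3. The kernel $C_\Delta$ depends on $\beta$. As a result, the answer is in general neither Pinsker's bound at $\beta=0$ nor Pinsker's bound at the worst spectrum.

Several tools are borrowed. The selection of monotone weights is the modulation method of Beran and Dümbgen (1998). The comparison of Hessians at nearby points follows Bach (2010), Huang et al. (2013) and Marteau-Ferey et al. (2019). The use of the van Trees inequality for Pinsker bounds is due to Belitser and Levit (1995).

Section 2 defines the estimator and states the results, Section 3 explains how to compute it, and Section 4 gives examples. The theorems are proved in Section 5, and the lemmas they use in the Appendix.

## 2. Main Results

Let $V=\int_0^1X(s)K(s,\cdot)\,ds\in\mathcal H$ and $U=(Z,V)\in\mathbb H=\mathbb R^p\oplus\mathcal H$, so that $\eta_\alpha(W)=\langle\alpha,U\rangle$. Unmarked norms of vectors are those of $\mathbb H$, and $\|a\|_G^2=\langle a,Ga\rangle$. The law of $(W,T^c)$ is fixed and unknown. The parameter $\omega=(\theta,\beta,H)$ ranges over
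$$
\Omega=\Theta\times\{\beta\in\mathcal H:\|\beta\|\le R\}\times\mathcal F .
$$
Here $\Theta$ is bounded, $R>0$, and $\mathcal F$ is any set of baselines such that $H\le c_0H'$ for all $H,H'\in\mathcal F$ and some constant $c_0$.

Under $P_\omega$, let $\bar u_\omega$ and $\bar v_\omega$ be the means of $U$ and $V$ given $\Delta=1$, and let $e(t)=E_\omega(U\mid T=t,\Delta=1)$. Define
$$
C_\omega=E_\omega\Delta(U-\bar u_\omega)^{\otimes2},\qquad D_\omega=E_\omega\Delta(V-\bar v_\omega)^{\otimes2},\qquad \mathcal I_\omega=E_\omega\Delta\{U-e(T)\}^{\otimes2}.
$$
The eigenvalues $s_1(\omega)\ge s_2(\omega)\ge\cdots$ of $D_\omega$ are those of $K^{1/2}C_\Delta K^{1/2}$. The information bound $I(\theta)$ is given by
$$
u'I(\theta)u=\inf_{g\in\mathcal H}\|(u,-g)\|_{\mathcal I_\omega}^2,\qquad u\in\mathbb R^p. \tag{2.1}
$$
Throughout, $\mathcal L_\omega(\check\alpha)$ stands for either of the two losses of QWW:
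$$
d^2(\check\alpha,\alpha)=\|\check\alpha-\alpha\|_{C_\omega}^2\qquad\text{or}\qquad\|\check\beta-\beta\|_{C_\Delta}^2=\|\check\beta-\beta\|_{D_\omega}^2 .
$$

The estimator is built in three steps.

*Step 1.* Let $n_1=\lceil n/\log n\rceil$ and $n_2=n-n_1$. Put $\hat D=n_1^{-1}\sum_{i\le n_1}\Delta_i(V_i-\bar V)^{\otimes2}$, where $\bar V$ averages the uncensored $V_i$ with $i\le n_1$. Let $\hat s_k$ and $\hat\phi_k$ be its ordered positive eigenvalues and their eigenvectors, and set
$$
\hat q=\#\{k:\hat s_k\ge1/n\},\qquad \mu=(\hat q\vee1)^{1/2}/n .
$$

*Step 2.* Let $\tilde\alpha=(\hat\theta,\tilde\beta)$ minimize $l(a)+\mu\|a\|^2/2$ over $\mathbb H$, where
$$
l(a)=-\frac1{n_2}\sum_{i>n_1}\Delta_i\Big\{\langle a,U_i\rangle-\log\sum_{j>n_1:\,T_j\ge T_i}e^{\langle a,U_j\rangle}\Big\}.
$$

*Step 3.* Put $y_k=\hat s_k^{1/2}\langle\tilde\beta,\hat\phi_k\rangle$. Let $\hat w$ minimize
$$
\operatorname{CP}(w)=\sum_{k\le\hat q}\{(1-w_k)^2y_k^2+2w_k/n_2\}
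$$
over $\mathcal W=\{w:1\ge w_1\ge\dots\ge w_{\hat q}\ge0\}$. The estimator is
$$
\hat\alpha=(\hat\theta,\hat\beta),\qquad \hat\beta=\sum_{k\le\hat q}\hat w_k\langle\tilde\beta,\hat\phi_k\rangle\hat\phi_k .
$$

Only $K$ and the data enter this definition. We make three assumptions, of which the last two are needed at just one point $\omega_*\in\Omega$.

**(B1)** $Ee^{c\|U\|}<\infty$ for every $c>0$.

**(B2)** $P_{\omega_*}(\Delta=1)>0$, and $\log s_k(\omega_*)/\log k\to-2r$ for some $r>1/2$.

**(B3)** $I(\theta)$ is nonsingular at $\omega_*$.

Condition (B1) holds when $|Z|$ and $\|X\|_2$ are bounded or sub-Gaussian. Condition (B2) follows from $s_k\asymp k^{-2r}$, in which case summability forces $r>1/2$. Condition (B3) is also used by QWW for their bound on $\beta$. Their conditions (A3) and (A5), on follow-up, censoring and the event density, are dropped.

Define Pinsker's functional and its maximum over divisions of the radius by
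$$
\mathcal P_n(\omega,\rho)=\min_{\lambda>0}\Big\{\lambda\rho+\frac1n\sum_k\Big(1-\sqrt{\lambda/s_k(\omega)}\Big)_+^2\Big\},\qquad
\mathcal M_n=\sup_{\omega\in\Omega}\mathcal P_n\big(\omega,R^2-\|\beta\|^2\big). \tag{2.2}
$$

**Theorem 2.1.** *Assume (B1)–(B3). Then*

*(i) $E_\omega\mathcal L_\omega(\hat\alpha)\le(1+o(1))\,\mathcal P_n(\omega,R^2)$, uniformly in $\omega\in\Omega$;*

*(ii) $\sup_{\omega\in\Omega}E_\omega\mathcal L_\omega(\hat\alpha)\le(1+o(1))\,\mathcal M_n$.*

If $s_k(\omega)=O(k^{-2r})$, part (i) gives the rate of QWW, now in expectation and without knowledge of $r$. The next theorem shows that efficiency for $\theta$ is retained.

**Theorem 2.2.** *Assume (B1)–(B3), and let $\omega_*$ be the true parameter. Suppose that the infimum in (2.1) is attained for each $u$, and let $g_j^*$ attain it for the $j$th unit vector. Then*
$$
\sqrt n(\hat\theta-\theta)=n^{-1/2}I(\theta)^{-1}\sum_{i=1}^nl_{\theta,i}^*+o_p(1)\ \xrightarrow{d}\ N\{0,I(\theta)^{-1}\}.
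$$
*Here $l^*_{\theta,i}$ is the efficient score. Its $j$th entry is $\int\{f_j(W_i)-E(f_j(W)\mid T=t,\Delta=1)\}\,dM_i(t)$, where $f_j(W)=Z_j-\langle g_j^*,V\rangle$ and $M_i$ is the counting process martingale of subject $i$.*

QWW also use directions $g_j^*\in\mathcal H$. We list their existence as a hypothesis because $\{\langle g,V\rangle:g\in\mathcal H\}$ need not be closed in $L_2$. The other theorems do not use it.

**Theorem 2.3.** *Under (B1)–(B3), with the infimum taken over all estimators,*
$$
\inf_{\check\alpha}\sup_{\omega\in\Omega}E_\omega\mathcal L_\omega(\check\alpha)\ge(1-o(1))\,\mathcal M_n .
$$

Thus **the minimax risk is asymptotic to $\mathcal M_n$, and $\hat\alpha$ attains it** for every $r$, $R$, $\Theta$, $\mathcal F$ and censoring scheme. The lower bound allows the law of $(W,T^c)$ to be known, and $\Theta$ and $\mathcal F$ may be singletons. Not knowing these quantities therefore costs nothing to first order.

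It is natural to ask whether one exponential moment could replace (B1). It cannot, even without censoring.

**Theorem 2.4.** *Let $K$ have eigenvalues $\varrho_k\asymp k^{-2m}$, and let $r>m+1/2$ and $b>0$. Take $T^c=\infty$, $p=1$, $\Theta=\{1\}$ and $\mathcal F=\{H:t/2\le H(t)\le t\}$. There is a law of $W$ with $\|X\|_2$ bounded, $Ee^{b|Z|}<\infty$, $s_k\asymp k^{-2r}$ and (B3), such that along a subsequence of $n$,*
$$
\inf_{\check\beta}\sup_{\omega\in\Omega}P_\omega\big\{\|\check\beta-\beta\|_{C_\Delta}^2\ge n^{-b/(b+1)-o(1)}\big\}\ge\tfrac12-o(1).
$$

For $b<2r$ this is polynomially slower than $n^{-2r/(2r+1)}$. Rescaling $Z$ and $\Theta$ gives such an example with any prescribed exponential moment.

The proofs of Theorems 2.1–2.3 use only that $U$ takes values in a separable Hilbert space, so they apply to kernel Cox regression as well. Unlike the bounds of Underwood et al. (2025), they are asymptotic and confined to polynomial spectra.

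## 3. Computation of the Estimator

### 3.1. Eigenfunctions and penalized partial likelihood

The curves enter only through $\langle V_i,V_j\rangle=\iint X_i(s)K(s,t)X_j(t)\,ds\,dt$. Form the Gram matrix of the uncensored $V_i-\bar V$ with $i\le n_1$. Its positive eigenvalues are the $n_1\hat s_k$, and a corresponding unit eigenvector $(a_{ki})_i$ gives
$$
\hat\phi_k=(n_1\hat s_k)^{-1/2}\sum_ia_{ki}(V_i-\bar V).
$$
In Step 2 the minimizer lies in the span of the $U_i$ with $i>n_1$, so it solves a finite-dimensional convex problem.

### 3.2. Choosing the weights

When no $y_k$ vanishes, $\operatorname{CP}(w)$ differs by a constant from
$$
\sum_{k\le\hat q}y_k^2\{w_k-1+1/(n_2y_k^2)\}^2 .
$$
Hence $\hat w$ is the positive part of a weighted nonincreasing regression, which is found by pooling adjacent violators (Beran and Dümbgen, 1998).

## 4. Examples

### 4.1. Independent scores

For Gaussian curves, and more generally for curves with independent scores, (2.2) has a closed form.

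**Corollary 4.1.** *Assume (B1), (B3) and $P_{\omega_*}(\Delta=1)>0$. Let $X=EX+\sum_j\xi_jf_j$, where $\sum_j\|f_j\|_2^2<\infty$ and the $\xi_j$ are independent and standardized, with bounded fourth moments. Suppose that the eigenvalues of $\operatorname{Cov}(V)$ satisfy $\sigma_k\sim ak^{-2r}$ with $a>0$. Then the minimax risk is asymptotic to*
$$
P_r\Big\{a\,\sup_{\omega\in\Omega}P_\omega(\Delta=1)\big(R^2-\|\beta\|^2\big)\Big\}^{\frac1{2r+1}}n^{-\frac{2r}{2r+1}},\qquad P_r=(2r+1)^{\frac1{2r+1}}\Big(\frac r{r+1}\Big)^{\frac{2r}{2r+1}} .
$$

However the censoring depends on the covariates, it enters this formula only through the probability of an event.

The supremum can be attained at an intermediate radius. Let $X$ be centered Gaussian, $\Theta=\{0\}$, $\mathcal F=\{H\}$ and $T^c=\tau$. As $H(\tau)\to0$, the ratio $P_\omega(\Delta=1)/H(\tau)$ tends to $\exp\{\operatorname{Var}\langle\beta,V\rangle/2\}$, uniformly on the ball. If $\sigma_1R^2>2$, the supremum divided by $H(\tau)$ therefore tends to
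$$
\max_{0\le x\le R^2}e^{\sigma_1x/2}(R^2-x)=(2/\sigma_1)\,e^{\sigma_1R^2/2-1}.
$$
This is strictly larger than $R^2$, the value obtained by freezing $C_\Delta$ at $\beta=0$. It is strictly smaller than $R^2e^{\sigma_1R^2/2}$, the value obtained from the worst spectrum and the full radius.

### 4.2. Censoring that changes the rate

If $P(\Delta=1\mid W)\ge\epsilon$, as in QWW, then $\epsilon\operatorname{Cov}(V)\le D_\omega\le\operatorname{Cov}(V)$, and censoring cannot alter $r$. Under our assumptions it can.

Let $K$ have $L_2$-orthonormal eigenfunctions $\psi_k$ with eigenvalues of order $k^{-2m}$. Take $P(J=k)\propto k^{-2}$, $X=\pm\psi_J$ and $Z=\pm1$ with independent fair signs, $H(t)=t$, and $T^c=J^{-\gamma}$ with $\gamma\ge0$. At $\beta=0$ we have $s_k\asymp k^{-2m-2-\gamma}$, so Theorems 2.1 and 2.3 apply with $r=m+1+\gamma/2$.

## 5. Proofs of Theorems

Put $\kappa=1/(2r+1)$, $\lambda_n=n^{\kappa-1}$ and $R_0=\sup_\Omega\|\alpha\|$. We regard $\mathcal H$ as a subspace of $\mathbb H$, with orthogonal projection $\Pi$. The subscript $\omega$ is often dropped, and the subscript $*$ refers to $\omega_*$. The letter $c$ denotes varying positive constants. All bounds are for large $n$ and are uniform in $\omega$ and in any indices.

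A quantity is *negligible* if it is $O(n^{-k})$ for every $k$. An event holds *with overwhelming probability* (w.o.p.) if its complement has negligible probability. Following Erdős, Knowles and Yau (2013), we write $x\prec y$, or $y\succ x$, if $x\le n^\epsilon y$ w.o.p. for every $\epsilon>0$. By a diagonal argument, $n^\epsilon$ may then be replaced by a deterministic factor $n^{o(1)}$. We write $x\approx y$ if $x\prec y\prec x$. For operators these relations refer to the order of quadratic forms.

Let
$$
\pi_\omega(W)=P_\omega(\Delta=1\mid W)=E[1-\exp\{-H(T^c)e^{\eta_\alpha(W)}\}\mid W].
$$
Concavity of $1-e^{-x}$ gives
$$
\pi_\omega\le c_0\,e^{|\langle\alpha-\alpha',U\rangle|}\,\pi_{\omega'}, \tag{5.1}
$$
and $c_0$ can be omitted when $H=H'$. Hence $P_\omega(\Delta=1)$ is bounded below, $\bar u_\omega$ is bounded, and all the $D_\omega$ have the same null space.

**Truncation.** The estimator is almost surely unchanged when all times are transformed by $H$, so in analyzing it we may take $H(t)=t$. By (B1) there is $L_n\to\infty$ with $L_n=o(\log n)$ such that $P(\|U\|>L_n)$ is negligible. Put $\tau_n=e^{R_0L_n}\log^2n=n^{o(1)}$.

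In the *truncated model*, $(U,T^c)$ is replaced by $(U,T^c\wedge\tau_n)$ if $\|U\|\le L_n$, and by $(0,0)$ otherwise. This is again a Cox model with parameter $\alpha$, and its data coincide with the original data w.o.p. Its event indicator is $\Delta1_{\mathcal E}$, where $\mathcal E=\{\|U\|\le L_n,\ T^u\le\tau_n\}$.

Mark truncated quantities by $\circ$ for the moment. Conditional means minimize squared error, so
$$
\mathcal I^\circ\le\mathcal I\le\mathcal I^\circ+E\,\Delta1_{\mathcal E^c}\{U-e^\circ(T)\}^{\otimes2}.
$$
The last term has negligible trace. The same argument applies to $C$ and $D$. Consequently Lemmas 1 and 3 hold for both versions of these operators once they hold for one. Lemmas 4–6 and the notation below refer to the truncated model. The losses, $\pi_\omega$, $\mathcal P_n$ and $\mathcal M_n$ always refer to the original model.

**Conditioning.** We condition on the first $n_1$ observations, on an event of overwhelming probability on which the bounds of Lemma 3 hold. Then $\hat q=(n\mu)^2\approx n^{1/(2r)}$. Put $N=\mu^{-1/(2r)}$. For some $c>0$,
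$$
n^c\le n\mu\le N,\qquad \mu\le n^{-c}\lambda_n,\qquad N\le n^{-c}\min(\hat q,\sqrt n). \tag{5.2}
$$
Indeed, with $x=1/(2r)<1$, the exponents of $n$ in $n\mu$, $n\lambda_n$, $N$ and $\hat q$ are $x/2$, $x/(1+x)$, $x-x^2/2$ and $x$.

Write $\eta_i=\langle\alpha,U_i\rangle$, $Y_i(t)=1\{T_i\ge t\}$ and $M_i(t)=\Delta_i1\{T_i\le t\}-\int_0^tY_ie^{\eta_i}ds$. Define
$$
\zeta_i=\int\{U_i-e(t)\}\,dM_i(t),\qquad \Psi=\frac1{n_2}\sum_{i>n_1}\zeta_i,\qquad A=\mathcal I+\mu,\qquad \hat{\mathcal I}=\nabla^2l(\alpha).
$$
The $\zeta_i$ are independent and centered, have covariance $\mathcal I$, and are bounded by $2L_n(1+\tau_ne^{R_0L_n})=n^{o(1)}$.

Finally, put $b_k=\hat s_k^{1/2}\langle\beta,\hat\phi_k\rangle$ and $\varepsilon_k=y_k-b_k$.

### 5.1. Proof of Theorem 2.1

**An oracle inequality.** Extend each $w\in\mathcal W$ by zeros and define
$$
\mathcal R(w)=\sum_k(1-w_k)^2b_k^2+\frac1{n_2}\sum_kw_k^2,
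$$
$$
F_1(v)=\sum_{k\le\hat q}v_k(\varepsilon_k^2-n_2^{-1}),\qquad F_2(v)=\sum_{k\le\hat q}v_kb_k\varepsilon_k .
$$
Expanding squares gives, with a constant that does not depend on $w$,
$$
\begin{aligned}
\operatorname{CP}(w)&=\text{const}+\mathcal R(w)-F_1(2w-w^2)+2F_2\{(1-w)^2\},\\
\|\hat\beta-\beta\|_{\hat D}^2&=\mathcal R(\hat w)+F_1(\hat w^2)-2F_2(1-\hat w)+2F_2\{(1-\hat w)^2\}.
\end{aligned}\tag{5.3}
$$

For $v\in[0,1]^{\hat q}$ we have $F_i(v)=\int_0^1F_i(1\{v>t\})\,dt$. For any $x\in\mathbb R^{\hat q}$, splitting the integral at $1/n$ shows that
$$
\int_0^1\Big(\sum_{k:v_k>t}x_k^2\Big)^{1/2}dt\le\frac{|x|}n+\Big(\sum_kv_k^2x_k^2\Big)^{1/2}\log n .
$$
In (5.3), the level sets of the arguments of $F_1$ are initial segments, and those of the arguments of $F_2$ are final segments. Apply Lemma 6 to these segments. Then integrate, using the last display with $x_k=1$ or $x_k=b_k$, and noting that $\sum b_k^2\prec1$. Simultaneously for all $w\in\mathcal W$, we obtain
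$$
F_1(w^2),\ \ F_1(2w-w^2),\ \ |F_2(1-w)|,\ \ |F_2\{(1-w)^2\}|\ \prec\ \sqrt{\mu\mathcal R(w)}+\mu .
$$

Now suppose that
$$
\#\{k:w_k>0\}\prec n^\kappa,\qquad \mathcal R(w)\prec\lambda_n. \tag{5.4}
$$
By Lemma 6(b), the same bound then holds for $-F_1(2w-w^2)$. Since $\operatorname{CP}(\hat w)\le\operatorname{CP}(w)$,
$$
\mathcal R(\hat w)-\mathcal R(w)\prec\sqrt{\mu\mathcal R(\hat w)}+\sqrt{\mu\lambda_n}.
$$
Thus $\mathcal R(\hat w)\prec\lambda_n$. By (5.2) and (5.3), $\|\hat\beta-\beta\|_{\hat D}^2\le\mathcal R(w)+n^{-c}\lambda_n$ w.o.p.

We have $\|\hat\beta\|\le\|\tilde\alpha\|$, so Lemma 5 gives $\|\hat\beta-\beta\|^2\prec N/(n\mu)\le n\mu$. It also gives $|\hat\theta-\theta|^2\prec\mu$. Lemma 3(a) now allows us to replace $\hat D$ by $D$. For both losses we conclude that, under (5.4),
$$
\mathcal L_\omega(\hat\alpha)\le(1+o(1))\mathcal R(w)+n^{-c}\lambda_n\qquad\text{w.o.p.} \tag{5.5}
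$$

**Choice of the weights.** Suppose that $\omega'\in\Omega$, $\rho\in[0,R^2]$ and an integer $0\le j\le n^{\kappa-c}$ satisfy
$$
\sum_{k>j}\langle\beta,\hat\phi_k\rangle^2\le\rho,\qquad \hat s_{k+j}\le(1+\epsilon_n)s_k(\omega')+n^{-c}\lambda_n\quad(k\ge1), \tag{5.6}
$$
where $\epsilon_n\to0$. Let $\lambda'$ attain $\mathcal P_n(\omega',\rho)$, and put $\lambda=(1+\epsilon_n)\lambda'+n^{-c}\lambda_n$. By Lemma 2, $\lambda'\succ\lambda_n$, so $\lambda=(1+o(1))\lambda'$.

Take $w_k=1$ for $k\le j$ and $w_k=(1-\sqrt{\lambda/\hat s_k})_+$ for $k>j$. Since $\hat s_{k+j}/\lambda\le\max\{s_k(\omega')/\lambda',1\}$,
$$
w_{k+j}\le\big(1-\sqrt{\lambda'/s_k(\omega')}\big)_+ .
$$
Also $(1-w_k)^2\hat s_k\le\lambda$ for $k>j$. Therefore
$$
\mathcal R(w)\le(1+o(1))\mathcal P_n(\omega',\rho)+j/n_2 .
$$
By Lemmas 2 and 3(b), $w\in\mathcal W$ and (5.4) holds. So (5.6) implies
$$
\mathcal L_\omega(\hat\alpha)\le(1+o(1))\mathcal P_n(\omega',\rho)+n^{-c}\lambda_n\qquad\text{w.o.p.} \tag{5.7}
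$$

Since $l\ge0$ and $l(0)\le\log n$, we always have $\|\hat\alpha\|^2\le\|\tilde\alpha\|^2\le2n\log n$. Exceptional events therefore contribute negligibly to the risk.

**Part (i).** By Lemma 3(a), (5.6) holds with $j=0$, $\omega'=\omega$ and $\rho=R^2$. The claim follows from (5.7), because $\mathcal P_n(\omega,R^2)\approx\lambda_n$.

**Part (ii).** Take $j=\lfloor n^{\kappa-\kappa^2/2}\rfloor$. Almost surely $\ker D_*\subset\ker\hat D$. Let $\beta'$ be the projection of $\beta$ onto $\ker D_*\oplus\operatorname{span}(\hat\phi_1,\dots,\hat\phi_j)$, and put
$$
h=\beta-\beta',\qquad\omega'=(\theta,\beta',H),\qquad\rho=R^2-\|\beta'\|^2 .
$$
Then $\|h\|^2\le\rho$, which gives the first condition in (5.6). Moreover $\mathcal P_n(\omega',\rho)\le\mathcal M_n$.

For the second condition, Lemmas 3 and 1(a) give
$$
\|h\|_{D_\omega}^2+\|h\|_{D_*}^2\prec j^{-2r}.
$$
A bounded sequence in $(\ker D_*)^\perp$ whose $D_*$-norm tends to zero converges weakly to zero. By dominated convergence, it follows that, uniformly,
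$$
|\langle h,\bar v_\omega\rangle|\le E|\langle h,V\rangle|/P_\omega(\Delta=1)=o(1).
$$
By (5.1), $\pi_\omega\le(1+o(1))\pi_{\omega'}$ outside the set $\mathcal B=\{|\langle h,V-\bar v_\omega\rangle|>1/\log n\}$. Hence
$$
D_\omega\le E\,\pi_\omega(V-\bar v_{\omega'})^{\otimes2}\le(1+o(1))D_{\omega'}+G,\qquad G=E\,\pi_\omega1_{\mathcal B}(V-\bar v_{\omega'})^{\otimes2}.
$$

Chebyshev's inequality gives $E\pi_\omega1_{\mathcal B}\le\|h\|_{D_\omega}^2\log^2n$. Splitting at $\|U\|=L_n$, we get $\operatorname{tr}G\prec j^{-2r}$. The $(j+1)$st eigenvalue of $G$ is therefore $\prec j^{-2r-1}\approx n^{-\kappa/2}\lambda_n$.

Weyl's inequality and Lemma 3(a) now give the second condition in (5.6). Since $\mathcal M_n\approx\lambda_n$, (5.7) proves (ii). ∎

### 5.2. Proof of Theorem 2.2

Fix $u\in\mathbb R^p$, and put $x=I(\theta)^{-1}u$ and $v=(x,-\sum_jx_jg_j^*)$. The normal equations for (2.1) give $\mathcal Iv=(u,0)$ in the original model. In the truncated model this holds up to a negligible error.

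Let $a=\tilde\alpha-\alpha$. By Lemma 5, $\|a\|_A^2\prec N/n$, and $\max_i|\langle a,U_i\rangle|=O(L_n)$ w.o.p.

The third derivative of $l$ is an average of third central moments over risk sets. By (6.3) and Lemma 4(b), for $0\le s\le1$,
$$
|\nabla^3l(\alpha+sa)[v,a,a]|\le2L_n\|v\|\,\langle a,\nabla^2l(\alpha+sa)a\rangle\prec N/n .
$$
Also,
$$
\mu\|\tilde\alpha\|\le\mu R_0+\sqrt\mu\,\|a\|_A\prec N/n .
$$
Lemma 4(c) and the Cauchy–Schwarz inequality give $\langle v,(\hat{\mathcal I}-\mathcal I)a\rangle=O_p(n^{o(1)}N/n)$.

Expand the equation $\langle v,\nabla l(\tilde\alpha)+\mu\tilde\alpha\rangle=0$ around $\alpha$. These three bounds, Lemma 4(a) and (5.2) yield
$$
u'(\hat\theta-\theta)=\langle v,\Psi\rangle+o_p(n^{-1/2}).
$$

By the martingale isometry, the truncated and original versions of $\langle v,\zeta_i\rangle$ differ by a centered variable of variance $\langle v,(\mathcal I-\mathcal I^\circ)v\rangle$, which is negligible. The original version equals $u'I(\theta)^{-1}l_{\theta,i}^*$ and has variance $u'I(\theta)^{-1}u$. Since $n_2/n\to1$, the expansion follows, and the central limit theorem gives the limit law. ∎

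### 5.3. Proof of Theorem 2.3

Choose $\omega=(\theta,\beta,H)$, depending on $n$, such that $\mathcal P_n(\omega,\rho)\ge(1-1/n)\mathcal M_n$ with $\rho=R^2-\|\beta\|^2$. We keep $\theta$ and $H$ fixed. It suffices to treat the loss $d^2$, since the other loss is the case $\check\theta=\theta$.

Let $(s_k,\phi_k)$ be the eigenpairs of $D=D_\omega$, and let $\lambda$ attain $\mathcal P_n(\omega,\rho)$. By Lemma 2, $\lambda\succ\lambda_n$ and $\rho\succ1$. From now on $k$ ranges over the finitely many indices with $s_k>\lambda$, so that $s_k\ge1/n$. Put
$$
w_k=1-\sqrt{\lambda/s_k},\qquad \gamma_k=\frac{w_k(1-w_k)}{n\lambda}.
$$
The first-order condition for $\lambda$ gives
$$
\sum_k\gamma_k=\rho,\qquad \sum_k\frac{s_k}{\gamma_k^{-1}+ns_k}=\frac1n\sum_kw_k=\mathcal P_n(\omega,\rho). \tag{5.8}
$$
Also $\max_k\gamma_k\le1/(n\lambda)\prec n^{-\kappa}$.

**The prior.** Fix $\epsilon\in(0,1)$. Let $h=\sum_kt_k\phi_k$ with independent $t_k\sim N\{0,(1-\epsilon)\gamma_k\}$, and put $\omega_h=(\theta,\beta+h,H)$. With the expectation taken over $V$ only, define
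$$
\chi(h)=E\big[(1+\|V\|^2)\,e^{2R\|V\|}\,1\{|\langle h,V\rangle|>1/\log n\}\big].
$$
For $\|V\|\le L_n$, the prior variance of $\langle h,V\rangle$ is $\prec n^{-\kappa}$. Together with (B1), this shows that $\chi(h)$ has negligible prior mean.

Gaussian concentration gives $|\langle\beta,h\rangle|\prec n^{-\kappa/2}$ and $\|h\|-\sqrt{(1-\epsilon)\rho}\prec n^{-\kappa/2}$. Since $\rho\succ1$, the set
$$
\mathcal G=\{h:\|\beta+h\|\le R,\ \chi(h)\le n^{-2}\}
$$
has overwhelming prior probability.

**Reduction to a fixed loss.** Given an estimator $\check\alpha$, put
$$
x_k=s_k^{-1}\langle\phi_k,C_\omega(\check\alpha-\alpha)\rangle,\qquad a=\check\alpha-\alpha-h,\qquad g=\sum_k(x_k-t_k)\phi_k .
$$
By the Cauchy–Schwarz inequality,
$$
\begin{aligned}
\|g\|_D^2=\langle g,C_\omega a\rangle&=E\,\pi_\omega\langle g,U-\bar u_\omega\rangle\langle a,U-\bar u_{\omega_h}\rangle\\
&\le\Big\{E\,\frac{\pi_\omega^2}{\pi_{\omega_h}}\langle g,U-\bar u_\omega\rangle^2\Big\}^{1/2}\|a\|_{C_{\omega_h}} .
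\end{aligned}
$$
For $h\in\mathcal G$ we have $\|h\|\le2R$. By (5.1), the term in braces is then at most
$$
e^{1/\log n}\|g\|_D^2+c\,\chi(h)\|g\|^2=(1+o(1))\|g\|_D^2 .
$$
Let $\check t_k$ be $x_k$ clipped to $[-2R,2R]$. It follows that on $\mathcal G$,
$$
\mathcal L_{\omega_h}(\check\alpha)\ge(1-o(1))\sum_ks_k(\check t_k-t_k)^2 . \tag{5.9}
$$
The sum on the right has bounded second moment, so $\mathcal G^c$ contributes negligibly to its Bayes risk.

**The Bayes risk.** The score of one observation for $t_k$ is $\langle\phi_k,V\rangle\{\Delta-H(T)e^{\langle\alpha+h,U\rangle}\}$. Given $W$, the factor in braces has mean zero and variance
$$
\pi_{\omega_h}\le e^{1/\log n}\pi_\omega+1\{|\langle h,V\rangle|>1/\log n\}.
$$
Put $S=\operatorname{diag}(s_k)$, $\Gamma=\operatorname{diag}(\gamma_k)$ and $z_k=P_\omega(\Delta=1)^{1/2}\langle\phi_k,\bar v_\omega\rangle$. The Fisher information of the sample is at most $n\{e^{1/\log n}(S+zz')+\chi(h)\}$. Its prior mean $\bar J$ is thus at most $(1+o(1))\,n(S+zz')$.

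We use the matrix van Trees inequality (Gill and Levit, 1995). As $\check t$ is bounded, integration by parts shows that the cross moment of $\check t-t$ with the joint score of data and prior is the identity matrix. The Cauchy–Schwarz inequality then gives
$$
E(\check t-t)^{\otimes2}\ge\{\bar J+(1-\epsilon)^{-1}\Gamma^{-1}\}^{-1}\ge(1-\epsilon)(\Gamma^{-1}+nS+nzz')^{-1}.
$$
The matrix
$$
S^{1/2}\big\{(\Gamma^{-1}+nS)^{-1}-(\Gamma^{-1}+nS+nzz')^{-1}\big\}S^{1/2}
$$
has rank at most one and norm at most $1/n$. By (5.8),
$$
E\sum_ks_k(\check t_k-t_k)^2\ge(1-\epsilon)\{\mathcal P_n(\omega,\rho)-1/n\}.
$$
Combine this with (5.9), let $n\to\infty$, and then let $\epsilon\to0$. ∎

### 5.4. Proof of Theorem 2.4

Let $\psi_k$ be the $L_2$-orthonormal eigenfunctions of $K$. Put $z_0=0$ and $z_j=j!$ for $j\ge1$. Let $J$ take the value $j\ge1$ with probability $p_j=2^{-j}e^{-bz_j}$, and the value $0$ otherwise. With independent fair signs $\xi_0,\xi_1,\dots$, independent of $J$, set
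$$
Z=\xi_0-z_J,\qquad X=1\{J\ge1\}\psi_{2J+1}+\sum_{k\ge1}k^{m-r}\xi_k\psi_{2k}.
$$
Then $\|X\|_2$ is bounded and $Ee^{b|Z|}<\infty$.

The operator $D=\operatorname{Cov}(V)$ does not depend on $\omega$. It is the direct sum of a block with eigenvalues of order $k^{-2r}$ and a block with eigenvalues $O(2^{-k})$, so $s_k\asymp k^{-2r}$. At $\beta=0$ and $H(t)=t$ we have $I(\theta)\ge E\operatorname{Var}(\xi_0\mid T,X)>0$.

For large $j$, put
$$
n=\lfloor e^{(b+1)z_j-2z_{j-1}}\rfloor,\qquad a=R\varrho_{2j+1}^{1/2},\qquad t_j=2e^{z_{j-1}+1}\log n .
$$
Compare two points of $\Omega$. The first has $\beta=0$ and baseline hazard $1$. The second has $\beta=a\psi_{2j+1}$, and baseline hazard $1$ up to $t_j$ and $e^{-a}$ afterwards.

- If $J<j$, the two hazards agree up to $t_j$, and the subject survives to $t_j$ with probability at most $n^{-2}$.
- If $J=j$, the two hazards agree after $t_j$, and the subject fails before $t_j$ with probability $O(t_je^{-z_j})$ at either point.
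- The event $J>j$ has probability at most $n^{-2}$.

The total variation distance between the two laws of the sample is therefore
$$
O(n^{-1}+np_jt_je^{-z_j})=O(n^{-1}+z_je^{-z_{j-1}})\to0 .
$$
The squared $C_\Delta$-distance between the two coefficient functions is $a^2p_j(1-p_j)=n^{-b/(b+1)+o(1)}$. An estimator cannot be within less than half this distance of both, which proves the theorem. ∎

### 5.5. Proof of Corollary 4.1

Write $V-EV=G\xi$ with a Hilbert–Schmidt operator $G:\ell_2\to\mathcal H$. Up to an operator of rank one,
$$
D_\omega=G\{P_\omega(\Delta=1)+B\}G^*,\qquad B_{jk}=E_\omega\Delta(\xi_j\xi_k-1\{j=k\}).
$$
The variables $\xi_j\xi_k-1\{j=k\}$, $j\le k$, are orthogonal and have bounded variances. By Bessel's inequality, the Hilbert–Schmidt norm of $B$ is bounded uniformly in $\omega$.

For each $\epsilon>0$, $B$ is therefore the sum of an operator of norm at most $\epsilon$ and one of rank at most $c/\epsilon^2$. Weyl's inequalities give $s_k(\omega)\sim P_\omega(\Delta=1)\,ak^{-2r}$, uniformly in $\omega$. In particular (B2) holds.

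The functional $\mathcal P_n$ is monotone in the eigenvalues, and changing $j$ of them alters it by at most $j/n$. It thus suffices to evaluate it for $s_k=a'k^{-2r}$. Put $\lambda=a'x^{-2r}$ and use
$$
\sum_k\{1-(k/x)^r\}_+^2=\frac{2r^2x}{(r+1)(2r+1)}+O(1).
$$
Minimizing over $x$ gives $\mathcal P_n=P_r(a'\rho)^\kappa\lambda_n+O(1/n)$. Theorems 2.1 and 2.3 complete the proof. ∎

## 6. Appendix

### 6.1. Concentration inequalities

Besides Bernstein's inequality, we use four known results. Vectors take values in a separable Hilbert space, and $c$ is universal.

**(T1)** (Oliveira, 2010, Lemma 1 and the remark after it.) If $\xi_1,\dots,\xi_k$ are i.i.d. with $\|\xi_i\|\le b$ and $\|E\xi_i^{\otimes2}\|\le1$, then
$$
P\Big\{\Big\|k^{-1}\sum_i\xi_i^{\otimes2}-E\xi_1^{\otimes2}\Big\|\ge t\Big\}\le4k^2e^{-ck\min(t,t^2)/b^2}.
$$

**(T2)** (Tropp, 2011.) If $\xi_k$ are symmetric $d\times d$ martingale differences of norm at most $b$, then
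$$
P\Big\{\Big\|\sum_k\xi_k\Big\|\ge t,\ \Big\|\sum_kE_{k-1}\xi_k^2\Big\|\le\sigma^2\Big\}\le2d\,e^{-t^2/(2\sigma^2+2bt/3)}.
$$

**(T3)** (Talagrand's inequality; see Klein and Rio, 2005.) Let $\xi_i$ be independent and centered with $\|\xi_i\|\le b$. Put $Y=\|\sum\xi_i\|$, $y^2=EY^2$ and $\sigma^2=\|\sum E\xi_i^{\otimes2}\|$. For $x\ge1$,
$$
P\{|Y-y|>cx(\sigma+\sqrt{by}+b)\}\le2e^{-x}.
$$
The usual statement is centered at $EY$. Integrating its tail bounds $y-EY$ and gives this form.

**(T4)** (Burkholder's inequalities; see Lenglart, Lépingle and Pratelli, 1980, and Marinelli and Röckner, 2016.) If a martingale $\mathcal N$ starts at zero and has jumps of norm at most $b$, then for integers $k\ge1$,
$$
E\|\mathcal N\|^{2k}+E[\mathcal N]^k\le c_k\big(E\langle\mathcal N\rangle^k+b^{2k}\big).
$$
Here $[\mathcal N]$ and $\langle\mathcal N\rangle$ are the scalar optional and predictable variations.

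### 6.2. Proofs of lemmas

Let $Q_k$ project $\mathcal H$ onto the orthogonal complement of the first $k$ eigenvectors of $D_*$.

**Lemma 1.**

*(a) $C+n^{-1}\approx C_*+n^{-1}$ and $s_k+n^{-1}\approx k^{-2r}+n^{-1}$. For $1\le k\le n$, $\operatorname{tr}(Q_kD)\prec k^{1-2r}$.*

*(b) $\mathcal I\le C\prec\mathcal I+n^{-1}$.*

*(c) $\operatorname{tr}\{(C+n^{-1})^{-1}(C-\mathcal I)\}\prec1$.*

*(d) For $a=(u,g)\in\mathbb H$, $|u|^2+\|g\|_D^2\prec\|a\|_{\mathcal I+1/n}^2$.*

*Proof.* (a) By (5.1),
$$
C\le E\,\pi_\omega(U-\bar u_*)^{\otimes2}\le c_0e^{2R_0L_n}C_*+E\,1\{\|U\|>L_n\}(U-\bar u_*)^{\otimes2}.
$$
The last term has negligible trace, and the roles of $\omega$ and $\omega_*$ can be exchanged. The claims follow from (B2) and the min-max principle.

(b) The first inequality is clear. For the second, work in the truncated model and put $S_0(t)=EY(t)e^\eta$. For bounded $f$, the compensator formula gives
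$$
E\,\Delta f(T,U)=\int_0^{\tau_n}E\{Y(t)e^\eta f(t,U)\}\,dt. \tag{6.1}
$$
In particular $e(t)=E\{Y(t)e^\eta U\}/S_0(t)$, as in Sasieni (1992).

We have $S_0\le e^{R_0L_n}$. Also $S_0(t_0)\ge c$ for some fixed $t_0>0$. To see this, choose $t_0$ and $L$ so that, on the original time scale, $P\{H_*(T^c)\ge c_0t_0,\ \|U\|\le L\}>0$.

Fix $a\in\mathbb H$, and define
$$
f(t)=\langle a,e(t)\rangle,\qquad q(t)=\min_{x\in\mathbb R}E\,Y(t)e^\eta(\langle a,U\rangle-x)^2 .
$$
The minimum is attained at $x=f(t)$, and $\int q=\|a\|_{\mathcal I}^2$. Because $Y$ is nonincreasing, so is $q$. For the same reason, Jensen's inequality gives
$$
S_0(t')\{f(t')-f(t)\}^2\le q(t),\qquad t\le t'.
$$
Apply this to the pair $(t,t_0)$ when $t\le t_0$, and to $(t_0,t)$ when $t>t_0$. Since $q(t_0)\le t_0^{-1}\int q$, we obtain
$$
\|a\|_C^2\le\int q+\int_0^{\tau_n}S_0(t)\{f(t)-f(t_0)\}^2dt\le\Big\{1+\frac{e^{R_0L_n}}{S_0(t_0)}+\frac{\tau_n}{t_0}\Big\}\|a\|_{\mathcal I}^2 .
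$$
The factor in braces is $n^{o(1)}$.

(c) By (6.1), $C-\mathcal I=\int S_0(t)\{e(t)-\bar u\}^{\otimes2}dt$. The function $t\mapsto E\,Y(t)e^\eta\langle a,U-\bar u\rangle^2$ is nonincreasing and has integral $\|a\|_C^2$. By Jensen's inequality,
$$
S_0(t)\langle a,e(t)-\bar u\rangle^2\le\|a\|_C^2/t\qquad\text{for all }a .
$$
Consequently,
$$
S_0(t)\big\|(C+n^{-1})^{-1/2}\{e(t)-\bar u\}\big\|^2\le\min\big(t^{-1},\,4nL_n^2e^{R_0L_n}\big).
$$
The integral of the right side over $[0,\tau_n]$ is $O(\log n)$.

(d) By (B3), $|u|^2\le c\|a\|_{\mathcal I_*}^2\le c\|a\|_{C_*}^2$. Also $\|g\|_D\le\|a\|_C+c|u|$. Now apply (a) and (b). ∎

**Lemma 2.** *Let $0\le\rho\le R^2$. The minimum in (2.2) is attained, and every minimizer satisfies $\lambda\succ\lambda_n$. Moreover $\mathcal P_n(\omega,R^2)\approx\mathcal M_n\approx\lambda_n$. If $\mathcal P_n(\omega,\rho)\succ\lambda_n$, then $\rho\succ1$.*

*Proof.* The function being minimized is continuously differentiable, diverges as $\lambda\downarrow0$, and is nondecreasing for $\lambda\ge s_1$. So the minimum is attained.

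By Lemma 1(a), $s_k\approx k^{-2r}$ for $k\le n^{1/(2r)}$. Since $\kappa<1/(2r)$, the choice $\lambda=n^\epsilon\lambda_n$ gives, for each small $\epsilon\ge0$,
$$
\mathcal P_n(\omega,\rho)\le\big(n^\epsilon\rho+n^{-\epsilon/(2r)+o(1)}\big)\lambda_n .
$$
This proves the upper bounds and the last claim.

Each $k$ with $s_k\ge4\lambda$ contributes at least $1/(4n)$ to (2.2). A minimizer therefore has $\#\{k:s_k\ge4\lambda\}\prec n^\kappa$, whence $\lambda\succ\lambda_n$. It follows that $\mathcal P_n(\omega,R^2)\ge\lambda R^2\succ\lambda_n$. Taking $\beta=0$ gives $\mathcal M_n\succ\lambda_n$. ∎

**Lemma 3.**

*(a) Simultaneously for $\nu\in[1/n,1]$, $\pm(\hat D-D)\prec(n\nu)^{-1/2}(D+\nu)$. In particular, $\pm(\hat D-D)\le o(1)D+n^{-1+o(1)}$ w.o.p.*

*(b) $\hat q\approx n^{1/(2r)}$, and $\hat s_k\approx k^{-2r}$ for $k\le\hat q$.*

*Proof.* Work in the truncated model, with sums over $i\le n_1$.

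(a) We have $\sum\Delta_i\succ n$, and (T3) gives $\|\sum\Delta_i(V_i-\bar v)\|^2\prec n$. Replacing $\bar V$ by $\bar v$ therefore changes $\hat D$ by an operator of norm $\prec1/n$.

Apply (T1) to $\Delta_i(D+\nu)^{-1/2}(V_i-\bar v)$ for dyadic $\nu$. Intermediate values of $\nu$ cost a constant factor. For the second statement, take $\nu=n^{-1+o(1)}$ sufficiently large.

(b) By (a) and Lemma 1(a), $\hat s_k+n^{-1}\approx k^{-2r}+n^{-1}$. This gives $\hat q\succ n^{1/(2r)}$.

For $k=\lceil n^{1/(2r)}\rceil$, Bernstein's inequality and Lemma 1(a) give
$$
\sum_{j>k}\hat s_j\le\frac1{n_1}\sum_i\Delta_i\|Q_k(V_i-\bar v)\|^2\prec k^{1-2r}+\frac1n\le\frac{2k}n .
$$
Thus $\hat q\le k+n\sum_{j>k}\hat s_j\prec k$. The last claim follows from these bounds. ∎

In the remaining lemmas, subjects are indexed by $i,j>n_1$.

**Lemma 4.** *We have $\operatorname{tr}(A^{-1}\mathcal I)\prec N$, and:*

*(a) $\|\nabla l(\alpha)+\Psi\|\prec1/n$;*

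*(b) $\pm(\hat{\mathcal I}-\mathcal I)\prec(n\mu)^{-1/2}A$;*

*(c) $E\|A^{-1/2}(\hat{\mathcal I}-\mathcal I)v\|^2\prec N/n$ for each fixed $v\in\mathbb H$.*

*Proof.* Since $\mathcal I\le C$, the trace is at most $p+k+\mu^{-1}\operatorname{tr}(Q_kD)$. Take $k=\lceil N\rceil$ and use Lemma 1(a).

(a) When the risk set is nonempty, put
$$
p_j(t)=\frac{Y_j(t)e^{\eta_j}}{\sum_iY_i(t)e^{\eta_i}},\qquad \hat e(t)=\sum_jp_j(t)U_j .
$$
Then $n_2\{\nabla l(\alpha)+\Psi\}$ is the terminal value of the martingale $\mathcal N=\sum_i\int(\hat e-e)\,dM_i$. Its jumps are bounded by $2L_n$, and
$$
\langle\mathcal N\rangle=\int_0^{\tau_n}\frac{\|\sum_jY_j(t)e^{\eta_j}\{U_j-e(t)\}\|^2}{\sum_jY_j(t)e^{\eta_j}}\,dt,
$$
with $0/0=0$.

Fix $t$ and condition on the set of subjects at risk, of size $m\ge1$. The $m$ terms in the numerator are independent, centered and bounded by $n^{o(1)}$. The denominator is at least $me^{-R_0L_n}$. By (T4), every fixed moment of the integrand is at most $n^{o(1)}$.

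By Minkowski's inequality the same is true of $\langle\mathcal N\rangle$. By (T4) again, it is true of $\|\mathcal N\|$ and $[\mathcal N]$. Markov's inequality gives (a), and also
$$
[\mathcal N]=\sum_i\Delta_i\|\hat e(T_i)-e(T_i)\|^2\prec1. \tag{6.2}
$$

(b) Define
$$
\mathcal I_0=\frac1{n_2}\sum_i\Delta_i\{U_i-e(T_i)\}^{\otimes2},\qquad \mathcal I_1=\frac1{n_2}\sum_i\Delta_i\{U_i-\hat e(T_i)\}^{\otimes2}.
$$
By (T1), the bound in (b) holds for $\mathcal I_0-\mathcal I$. By (6.2) and the triangle inequality,
$$
\big|\|a\|_{\mathcal I_1}-\|a\|_{\mathcal I_0}\big|\prec n^{-1/2}\|a\|\le(n\mu)^{-1/2}\|a\|_A
$$
simultaneously for all $a$. So the bound also holds for $\mathcal I_1-\mathcal I$.

Condition on all covariates and censoring times, and reveal the observed failures in order. Given the past and the next failure time $t$, the failing subject has distribution $\{p_j(t)\}$. Since
$$
\hat{\mathcal I}=\frac1{n_2}\sum_i\Delta_i\sum_jp_j(T_i)\{U_j-\hat e(T_i)\}^{\otimes2},
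$$
the operator $A^{-1/2}(\mathcal I_1-\hat{\mathcal I})A^{-1/2}$ is a sum of martingale differences. They act on the span of the $A^{-1/2}U_j$, which has dimension at most $n$.

These differences are bounded by $b=4L_n^2/(n_2\mu)$. Their predictable variation has norm at most $bx$, where $x=\|A^{-1/2}\hat{\mathcal I}A^{-1/2}\|\le nb$. Apply (T2) with a union bound over dyadic ranges of $1+x$. The sum then has norm $\prec\sqrt{b(1+x)}$.

It follows that $x\le2+o(1)\sqrt{1+x}$, and so $x\le3$ w.o.p. This proves (b).

(c) Let $\mathcal I_2$ be defined like $\hat{\mathcal I}$, with $e$ in place of $\hat e$. Both $A^{-1/2}(\mathcal I_0-\mathcal I)v$ and $A^{-1/2}(\mathcal I_0-\mathcal I_2)v$ are sums of martingale differences. Each has second moment at most
$$
\frac1{n_2}E\,\Delta\|A^{-1/2}\{U-e(T)\}\|^2\langle v,U-e(T)\rangle^2\le\frac{4L_n^2\|v\|^2}{n_2}\operatorname{tr}(A^{-1}\mathcal I)\prec\frac Nn .
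$$
Finally, $\mathcal I_2-\hat{\mathcal I}$ is nonnegative with trace $[\mathcal N]/n_2$. Its contribution to the second moment is $\prec1/(n^2\mu)\le1/n$. ∎

**Lemma 5.** *Let $\delta=A^{-1}\Psi$ and $h=\tilde\alpha-\alpha-\delta$. Then:*

*(a) $\|\delta\|_A^2\prec N/n$ and $\max_j|\langle\delta,U_j\rangle|\prec(n\mu)^{-1/2}$, and $|\langle a,A^{1/2}\delta\rangle|\prec n^{-1/2}$ for every nonrandom unit vector $a$;*

*(b) $\|h\|\le2R_0+2$ w.o.p., $\|h\|_A^2\prec\mu$, and $|\hat\theta-\theta|^2\prec\mu$.*

*Proof.* (a) The vectors $A^{-1/2}\zeta_i$ are bounded by $n^{o(1)}\mu^{-1/2}$. Their covariance has norm at most one and trace $\prec N$. The first and third bounds follow from (T3) and Bernstein's inequality.

In $\langle\delta,U_j\rangle=n_2^{-1}\sum_i\langle A^{-1}U_j,\zeta_i\rangle$, every term is $\prec1/(n\mu)$. Given $U_j$, the terms with $i\ne j$ are independent and centered, with total variance at most $L_n^2/(n_2\mu)$. Bernstein's inequality gives the second bound.

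(b) If $\max_j|\langle a,U_j\rangle|\le x$, then moving from $\alpha$ to $\alpha+a$ multiplies every $p_j(t)$ by a factor in $[e^{-2x},e^{2x}]$. A variance is a minimum of weighted sums of squares, so
$$
e^{-2x}\hat{\mathcal I}\le\nabla^2l(\alpha+a)\le e^{2x}\hat{\mathcal I}. \tag{6.3}
$$

Put $\bar{\mathcal I}=\int_0^1\nabla^2l(\alpha+s\delta)\,ds$. By (a), (6.3) and Lemma 4(b), $\pm(\bar{\mathcal I}-\mathcal I)\prec(n\mu)^{-1/2}A$. The vector
$$
G=\nabla l(\alpha+\delta)+\mu\delta=\{\nabla l(\alpha)+\Psi\}+(\bar{\mathcal I}-\mathcal I)\delta
$$
therefore satisfies
$$
\|A^{-1/2}G\|^2\prec\frac N{n^2\mu}=\frac{\mu N}{\hat q}\le n^{-c}\mu .
$$

Let $F$ be the penalized criterion, and let $\|g\|\le2R_0+2$. By (6.3), the Hessian of $l$ on the segment from $\alpha+\delta$ to $\alpha+\delta+g$ is at least $c_n\hat{\mathcal I}$, for some $c_n=n^{-o(1)}\le1/4$. By Lemma 4(b), $c_n\hat{\mathcal I}+\mu/4\ge c_nA/2$. Hence, w.o.p. and for all such $g$,
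$$
\begin{aligned}
\langle\nabla F(\alpha+\delta+g),g\rangle&\ge\langle G,g\rangle+\mu\langle\alpha,g\rangle+\frac{c_n}2\|g\|_A^2+\frac{3\mu}4\|g\|^2\\
&\ge\frac{c_n}4\|g\|_A^2+\frac\mu2\|g\|^2-\mu(R_0^2+1).
\end{aligned}
$$

The right side is positive when $\|g\|=2R_0+2$. By convexity, $h$ lies inside this sphere. At $g=h$ the left side vanishes, so $\|h\|_A^2\prec\mu$.

By Lemma 1(d), each coordinate vector $a$ of $\mathbb R^p$ satisfies $\|A^{-1/2}a\|\prec1$. The bound on $\hat\theta$ follows from the bound on $h$ and the third bound in (a). ∎

**Lemma 6.** *Simultaneously for $1\le j\le\hat q$:*

*(a) $\sum_{k\le j}(\varepsilon_k^2-n_2^{-1})\prec\sqrt{\mu j/n}+\mu$;*

*(b) $\sum_{k\le j}(n_2^{-1}-\varepsilon_k^2)\prec\sqrt{\mu j/n}+\mu+\mu j^{2r+1}/n$;*

*(c) $\big|\sum_{k=j}^{\hat q}b_k\varepsilon_k\big|\prec\sqrt\mu\,\big(\sum_{k=j}^{\hat q}b_k^2\big)^{1/2}$.*

*Proof.* Lemmas 1(d) and 3(a) give
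$$
\Pi\hat D\Pi\prec A. \tag{6.4}
$$
Put $z_k=\hat s_k^{1/2}\langle\delta,\hat\phi_k\rangle$. By Lemma 5(b),
$$
\sum_k(\varepsilon_k-z_k)^2=\|\Pi h\|_{\hat D}^2\prec\mu .
$$
By (6.4), $(z_k)$ is the image of $A^{1/2}\delta$ under a nonrandom operator of norm $\prec1$. Part (c) now follows from Lemma 5(a) and a union bound.

Let
$$
v_k=n_2Ez_k^2=\hat s_k\langle\hat\phi_k,A^{-1}\mathcal IA^{-1}\hat\phi_k\rangle .
$$
Apply (T3) to $\sqrt{n_2}\,(z_k)_{k\le j}$, with $\sigma\prec1$, $b\prec(n\mu)^{-1/2}$ and $y\prec\sqrt j\le n\mu$. After adding the remainder $\varepsilon-z$ and squaring, we obtain
$$
\Big|n_2\sum_{k\le j}\varepsilon_k^2-\sum_{k\le j}v_k\Big|\prec\sqrt{jn\mu}+n\mu. \tag{6.5}
$$

It remains to compare $v_k$ with one. By Lemma 3(a), there is $\epsilon_n\prec(n\mu)^{-1/2}$ such that each of $D+\mu$ and $\hat D+\mu$ is at most $1+\epsilon_n$ times the other. Since $\sqrt j\le n\mu$, we have $j\epsilon_n\prec\sqrt{jn\mu}$.

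*Upper bound.* Put $B=C+\mu$ and $G=A^{-1}-\Pi(D+\mu)^{-1}\Pi$. Then
$$
B^{1/2}GB^{1/2}=\{B^{1/2}A^{-1}B^{1/2}-1\}+\{1-B^{1/2}\Pi(D+\mu)^{-1}\Pi B^{1/2}\}.
$$
The second term is the orthogonal projection onto $(B^{1/2}\mathcal H)^\perp$, which has dimension $p$.

The first term equals $\Lambda(1-\Lambda)^{-1}$, where $\Lambda=B^{-1/2}(C-\mathcal I)B^{-1/2}\ge0$. Lemma 1(c) gives $\operatorname{tr}\Lambda\prec1$, and Lemma 1(b) gives $\|(1-\Lambda)^{-1}\|\prec1$.

Thus $G\ge0$, and (6.4) gives $\sum_k\hat s_k\langle\hat\phi_k,G\hat\phi_k\rangle\prec1$. Since
$$
v_k\le\hat s_k\langle\hat\phi_k,A^{-1}\hat\phi_k\rangle\le1+\epsilon_n+\hat s_k\langle\hat\phi_k,G\hat\phi_k\rangle,
$$
we get $\sum_{k\le j}(v_k-1)\prec\sqrt{jn\mu}$. With (6.5), this proves (a).

*Lower bound.* The Cauchy–Schwarz inequality for the form $\mathcal I$ gives
$$
\hat s_k\big\{1-\mu\langle\hat\phi_k,A^{-1}\hat\phi_k\rangle\big\}^2=\hat s_k\langle\hat\phi_k,\mathcal IA^{-1}\hat\phi_k\rangle^2\le v_k\|\hat\phi_k\|_{\mathcal I}^2\le v_k(1+\epsilon_n)(\hat s_k+\mu).
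$$
By (6.4), $\langle\hat\phi_k,A^{-1}\hat\phi_k\rangle\prec1/\hat s_k$. Hence, by Lemma 3(b),
$$
1-v_k\prec\epsilon_n+\mu/\hat s_k\prec\epsilon_n+\mu k^{2r}.
$$
Summing over $k\le j$ and using (6.5) proves (b). ∎
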